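# A SHARP BOUNDARY REGULARITY THRESHOLD FOR RELAXED SMOOTHING SPLINES

Claude

*Autonomous unpublished manuscript*

On an interval, an $m$th order roughness penalty can be relaxed at the endpoints so that the smoothing spline has the optimal rate for all functions with $2m$ derivatives. We ask on which bounded domains in $\mathbb R^d$, $2\le d<2m$, the same can be done. We allow any fixed local quadratic penalty of order $m$ that has discrete spectrum and is elliptic on some ball. In the white noise model, the optimal rate is attainable on every domain of class $C^s$, $1\le s<2$, if and only if $s>4m(d-1)/((2m+1)d)$. Below this threshold we find the supremum of the exponents attainable on the worst domain, and show that boosting and truncation cannot raise it. Convexity can replace smoothness: one explicit penalty gives the optimal rate on every convex domain. Our constructions with the optimal rate also attain it for regression on well spread design points.

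*Key words and phrases.* Splines, boundary effects, degenerate elliptic operators, convex domains, saturation.

## 1. Introduction and summary

Suppose that $y_i=\mu(x_i)+\varepsilon_i$, $i=1,\dots,n$, where the $x_i$ lie in a bounded Lipschitz domain $\Omega\subset\mathbb R^d$ and the errors are uncorrelated, with mean zero and variance $\sigma^2>0$. Take $d\ge2$ and fix an integer $m>d/2$. Write $\|\cdot\|$ and $\|\cdot\|_{2m}$ for the norms of $L^2(\Omega)$ and of the Sobolev space $H^{2m}(\Omega)$, and put
$$\operatorname{IMSE}(\hat\mu)=E\|\hat\mu-\mu\|^2 .$$
A sequence of estimators *attains the exponent* $\beta$ if its IMSE is $O(n^{-\beta})$ uniformly over $\|\mu\|_{2m}\le1$. The optimal exponent is $\beta_*=4m/(4m+d)$ [Stone (1982)].

The smoothing spline with penalty $J$ minimizes
$$\frac1n\sum_{i=1}^n\bigl(y_i-g(x_i)\bigr)^2+\lambda J(g).$$
With the usual penalty $\int_\Omega|\nabla^mg|^2$, the rate $n^{-\beta_*}$ requires $\mu$ to satisfy natural boundary conditions. See Rice and Rosenblatt (1983) and Utreras (1988) for an interval, and Cox (1984) for the multivariate theory. Oehlert (1992) found that on an interval these conditions come from the choice of penalty and are not forced by its order. For $m\ge4$ and equally spaced data, his relaxed penalty $\int_0^1t^m(1-t)^m(g^{(m)})^2\,dt$ gives the optimal rate without them.

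Does every domain have a relaxed penalty? To answer this we must allow for weights, preferred directions, lower order terms and boundary integrals. By a *local penalty of order $m$* we mean a form $J(g)=J(g,g)$, where
$$J(f,g)=\sum_{|\alpha|,|\alpha'|\le m}\int_{\bar\Omega}D^\alpha f\,D^{\alpha'}g\;dM_{\alpha\alpha'},\qquad f,g\in C^\infty(\bar\Omega),$$
and $(M_{\alpha\alpha'})$ is a symmetric, nonnegative definite matrix of finite signed measures. We make two requirements. The form must be closable in $L^2(\Omega)$ with discrete spectrum, and $J(g)\ge c\int_B|\nabla^mg|^2$ must hold for some ball $B\subset\Omega$ and some $c>0$. The penalty may depend on $\Omega$ but not on $n$.

The spline is sought in the domain $\mathcal H$ of the closed form. Let $L$ be the associated operator, with eigenvalues $0\le\chi_1\le\chi_2\le\cdots$ and orthonormal eigenfunctions $\psi_k$.

We work in two models. In the *regression model* above, we assume that for some $c_0>0$ and all large $n$,

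**(D)** every axis-parallel cube of side $\delta=n^{-1/(2m)}$ contained in $\Omega$ holds at least $c_0n\delta^d$ design points.

Since $2m>d$, this holds for regular grids. It also holds almost surely for independent points from a density bounded below, in which case the IMSE is conditional on the design.

The continuous analogue is the *white noise model*. Here we observe $Y_k=\langle\mu,\psi_k\rangle+\sigma n^{-1/2}Z_k$, with independent standard normal $Z_k$, and the spline is $\sum(1+\lambda\chi_k)^{-1}Y_k\psi_k$. More generally, a *monotone filter* is an estimator $\sum w_kY_k\psi_k$ with $1\ge w_1\ge w_2\ge\cdots\ge0$. Truncated expansions and boosted splines [Bühlmann and Yu (2003)] are examples. Both $\lambda$ and the $w_k$ are nonrandom and may depend on $n$.

For $1<s<2$, a $C^s$ domain is locally the region above a graph whose gradient is Hölder of order $s-1$. For $s=1$ we mean a Lipschitz domain. Put
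$$s_*=\frac{4m(d-1)}{(2m+1)d},\qquad \beta(s)=\frac{(2m+1)s}{(2m+1)s+d-1}.$$
The function $\beta(s)$ is increasing, and $\beta(s_*)=\beta_*$.

**THEOREM 1.** *Let $2\le d<2m$ and $1\le s<2$.*

(a) *If $s>s_*$, every bounded $C^s$ domain has a local penalty of order $m$ whose spline attains $\beta_*$ with $\lambda=n^{-2m/(4m+d)}$. This holds in the white noise model and, under* (D), *in the regression model.*

(b) *If $s\le s_*$ and $\beta<\beta(s)$, every bounded $C^s$ domain has a local penalty of order $m$ whose spline attains $\beta$ in the white noise model.*

(c) *If $s\le s_*$, there is a bounded $C^s$ domain with the following property. In the white noise model, for every local penalty of order $m$, no spline attains $\beta_*$ and no monotone filter attains an exponent greater than $\beta(s)$.*

We have $s_*<1$ for $d=2$ and $1<s_*<2$ for $d\ge3$. Thus relaxation succeeds on all planar Lipschitz domains. In three or more dimensions it can fail even when the normal is Hölder continuous.

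Corners and edges are not what causes the failure. Call $\Omega$ a *DC domain* if it is locally the region above the graph of a difference of two convex Lipschitz functions. Convex domains, Lipschitz polyhedra and $C^{1,1}$ domains are all DC. Let $J_0$ be Oehlert's penalty integrated over all chords of $\Omega$ and over all parabolic arcs inscribed in $\Omega$. The precise definition opens Section 2.

**THEOREM 2.** *Let $2\le d<2m$ and let $\Omega$ be a bounded DC domain. Then $J_0$ is a local penalty of order $m$, the domain of its operator contains $H^{2m}(\Omega)$, and $1+\chi_k\asymp k^{2m/d}$. With $\lambda=n^{-2m/(4m+d)}$, its spline attains $\beta_*$ in the white noise model and, under* (D), *in the regression model.*

Section 2 constructs the penalties. Section 3 proves Theorem 1(c), by showing that a local penalty which fits polynomials with little bias must leave a nearly free parameter in most small pockets of the boundary. Section 4 gives examples.

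Boundary effects have been approached in several other ways. On an interval, Eubank and Speckman (1991) correct the fit with finitely many polynomials, and Raket (2026) classifies the boundary conditions for the unweighted penalty. In kernel approximation the doubled rate is called superconvergence. Schaback (2018) and Karvonen, Santin and Wenzel (2025) describe the hidden boundary conditions on which it depends, and Wenzel and Santin (2026) adapt a kernel to a given target function. Degenerate operators of Legendre type on smooth domains go back to Baouendi and Goulaouic (1969). See Colin de Verdière and Vidal (2023) for the ball, and Frank and Helffer (2026) for references on eigenvalue asymptotics with weights. The closest analogue of our threshold is due to Netrusov and Safarov (2005), who show how boundary pockets destroy Weyl's law for the Neumann Laplacian on Hölder domains. Their operator is fixed, whereas ours may be chosen to suit the domain. We know of no earlier lower bound covering all local penalties of a given order, and of no earlier construction for general convex domains.

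## 2. Proof of the upper bounds

We take from Oehlert (1992) the integration by parts without boundary terms, and carry it out along curves. Inscribed curves were used for polynomial inequalities by Sarantopoulos (1991) and Burns, Levenberg, Ma'u and Révész (2010). Eigenvalues are counted by piecewise polynomial approximation, as in Birman and Solomyak (1967). Three lemmas are proved at the end of the section. The letters $c$ and $C$ denote positive constants independent of $n$, $\lambda$ and the scale under consideration.

Let $\rho(x)=\operatorname{dist}(x,\partial\Omega)$. Cover $\partial\Omega$ by the interiors of finitely many patches. After a rigid motion, each patch is $\{(x',\varphi(x')):x'\in B'\}$, where $B'$ is a closed ball in $\mathbb R^{d-1}$. We extend $\varphi$ to $\mathbb R^{d-1}$ with the same regularity and put $h(x)=x_d-\varphi(x')$. In a neighborhood of the patch, $\Omega=\{h>0\}$ and $ch\le\rho\le h$ on $\Omega$.

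An *arc* is a curve $\gamma(t)=x+tv+t^2a$, $-1<t<1$, that lies in $\Omega$. The coefficients of arcs form a bounded subset of $\mathbb R^{3d}$. For a finite measure $\nu$ on arcs, put
$$J_\nu(g)=\int\!\!\int_{-1}^1(1-t^2)^m\bigl((g\circ\gamma)^{(m)}(t)\bigr)^2\,dt\,d\nu(\gamma).$$
By the chain rule, this has the form required of a local penalty. Let $W$ and $W^*$ be the densities of the images of $dt\,d\nu$ and $|\gamma'(t)|^{2m}dt\,d\nu$ under $(t,\gamma)\mapsto\gamma(t)$.

Two choices of $\nu$ make sense on every domain. For $y\in\Omega$ and a unit vector $\theta$, take the component of $\Omega\cap(y+\mathbb R\theta)$ containing $y$, parametrized affinely by $(-1,1)$. Let $\nu_1$ be the image of $dy\,d\theta$. Let $\nu_2$ be Lebesgue measure $dx\,dv\,da$ on the set of all arcs. We define
$$J_0=J_{\nu_1}+J_{\nu_2}.$$
For $\nu_1$ the density $W$ is constant. For $\nu_2$ it is bounded, because $(x,v,a)\mapsto(\gamma(t),\gamma'(t),a)$ has Jacobian 1. In both cases $W^*$ is bounded too.

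If $l_\pm(y,\theta)$ are the distances from $y$ to the two ends of its chord, then
$$J_{\nu_1}(g)=2\int_\Omega\int(l_+l_-)^m(\partial_\theta^mg)^2\,d\theta\,dy\ \ge\ c\int_\Omega\rho^m|\nabla^mg|^2 .\tag{1}$$
The inequality holds because $l_-\ge\rho$, while the cone property gives $l_+\ge c$ on a spherical cap of fixed size.

**PROPOSITION 1.** *If $W^*\le C$ and $W\le C\rho^{-b}$ with $0\le b<1/2$, then for smooth $f$ and $g$,*
$$|J_\nu(f,g)|\le C\|f\|_{2m}\|g\|.\tag{2}$$

PROOF. Integrate by parts $m$ times along each arc. There are no boundary terms, and the chain rule gives
$$\Bigl|\bigl[(1-t^2)^m(f\circ\gamma)^{(m)}\bigr]^{(m)}\Bigr|\le C|\gamma'|^{2m}|\nabla^{2m}f|(\gamma)+C\sum_{i<2m}|\nabla^if|(\gamma).$$
Hence
$$|J_\nu(f,g)|\le C\int_\Omega\Bigl(W^*|\nabla^{2m}f|+W\sum_{i<2m}|\nabla^if|\Bigr)|g|.$$
In each patch, the traces of a function $F$ on the level surfaces of $h$ are bounded in $L^2$ by $C\|F\|_{H^1}$. Since $2b<1$, this gives $\|\rho^{-b}F\|\le C\|F\|_{H^1}$, and (2) follows. □

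By (2), $J_\nu$ is the form of a nonnegative symmetric operator, so it is closable. By density, (2) extends to $f\in H^{2m}(\Omega)$ and $g\in\mathcal H$. Thus $H^{2m}(\Omega)$ lies in the domain of $L$. Let $N(\lambda)=\#\{k:\lambda\chi_k\le1\}$.

**PROPOSITION 2.** *Suppose that $J\ge J_{\nu_1}$ satisfies* (2) *and that $N(\lambda)\le C\lambda^{-q}$ for $\lambda\le1$. If $q<2$, then in the white noise model the spline satisfies*
$$\operatorname{IMSE}\le C\bigl(\lambda^2\|\mu\|_{2m}^2+\sigma^2n^{-1}\lambda^{-q}\bigr),\qquad 0<\lambda\le1.$$
*If $q<1$, the same bound holds in the regression model under* (D), *for large $n$ and $n^{-1/2}\le\lambda\le1$. In either case, $\lambda=n^{-1/(2+q)}$ gives the exponent $2/(2+q)$.*

PROOF. Summing over dyadic ranges of $\lambda\chi_k$ gives $\sum(1+\lambda\chi_k)^{-p}\le C\lambda^{-q}$ for $p>q$. In the white noise model the bias has norm at most $\lambda\|L\mu\|$, and the case $p=2$ bounds the variance.

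For regression, let $\langle f,g\rangle_n=n^{-1}\sum f(x_i)g(x_i)$ and $\mathcal B(f,g)=\langle f,g\rangle_n+\lambda J(f,g)$. Point evaluations are continuous on $\mathcal H$, by (1) and the Sobolev embedding. By (1) and Lemma 2,
$$\mathcal B(g,g)\ge c\bigl(\|g\|^2+\lambda J(g)\bigr).\tag{3}$$
So the spline exists and is unique. The bias $e=\mu-E\hat\mu$ satisfies $\mathcal B(e,g)=\lambda J(\mu,g)$ for all $g\in\mathcal H$. Taking $g=e$ and using (2) and (3), we get $\|e\|\le C\lambda\|\mu\|_{2m}$.

Let $u_k$ solve $\mathcal B(u_k,\cdot)=\langle\psi_k,\cdot\rangle$. Then $\langle\hat\mu-E\hat\mu,\psi_k\rangle=n^{-1}\sum_i\varepsilon_iu_k(x_i)$, which has variance at most $\sigma^2\mathcal B(u_k,u_k)/n$. By (3),
$$\mathcal B(u_k,u_k)=\langle\psi_k,u_k\rangle\le C(1+\lambda\chi_k)^{-1/2}\mathcal B(u_k,u_k)^{1/2}.$$
Thus $\mathcal B(u_k,u_k)\le C(1+\lambda\chi_k)^{-1}$. Now sum over $k$, using the case $p=1$. □

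It remains to bound $N(\lambda)$. We cover the region near the boundary by thin cells through which many arcs pass.

Fix a patch and a small $\eta>0$, and let $r=2^{-j}$. A *frame of level $j$* consists of a point $z\in B'$, an invertible matrix $A$ of norm at most 1, and a vector $p$ bounded by a constant of the patch, such that
$$|\varphi(z+Au)-\varphi(z)-p\cdot Au|\le\eta^2(r^2+|u|^2)\qquad\text{for all }u\in\mathbb R^{d-1}.\tag{4}$$
Put $T(u,w)=(Au,\ p\cdot Au+rw)$. The *base* and the *cell* of the frame are
$$E=z+rA[-1,1]^{d-1},\qquad Q=(z,\varphi(z))+rT\bigl([-1,1]^{d-1}\times[1,8]\bigr).$$
Define $E^+$ and $Q^+$ in the same way, with $[-2,2]$ and $[1/2,9]$ in place of $[-1,1]$ and $[1,8]$. Let $U=U'\times[\eta,2\eta]$, where $U'$ is a cube centered at 0 on which $(1+\operatorname{Lip}\varphi)|a'|\le\eta/2$.

If $\eta$ is small, then for all $x\in Q^+$, $v\in T[-\eta,\eta]^d$ and $a\in U$,
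$$r^2/4+\eta t^2/8\le h(x+tv+t^2a)\le10r^2+3\eta t^2 .\tag{5}$$
To see this, write $x=(z,\varphi(z))+rT(u,w)$ and $v=T(u_1,w_1)$, and apply (4) at $ru+tu_1$. The height differs from $r^2w+rtw_1+t^2a_d$ by at most $\eta t^2/2+C_d\eta^2(r^2+t^2)$. Also $|rtw_1|\le\eta r^2+\eta t^2/4$, and (5) follows.

For $|t|\le2$, these curves stay within $C(r+\eta)$ of the patch. We fix $\eta$ small and consider only $j\ge j_0$, with $j_0$ large. The curves then lie in $\Omega$ for $|t|\le2$, and $\rho\asymp r^2+t^2$ along them.

A *system of cells* consists, for every patch and every $j\ge j_0$, of finitely many frames whose bases cover $B'$ and whose sets $E^+$ have overlap bounded independently of $j$. By (4), a cell contains all points with $x'\in E$ and $3r^2/2\le h\le6r^2$. So the cells of a system cover $\Omega$ outside a compact subset. By (5), they have bounded overlap.

Put
$$|\nabla_T^mg|^2=\int_{[-1,1]^d}(\partial_{Tu}^mg)^2\,du,\qquad D_{v,a}g(y)=\frac{d^m}{dt^m}\,g(y+tv+t^2a)\Big|_{t=0}.$$
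The first quantity is comparable to the squared $m$th gradient of $g\circ T$. The second is a polynomial in $a$ of degree at most $m/2$, equal to $\partial_v^mg(y)$ at $a=0$. Equivalence of norms on polynomials therefore gives
$$\int_{T[-\eta/2,\eta/2]^d}\int_U\bigl(D_{v,a}g(y)\bigr)^2\,da\,dv\ge c\,|\det T|\,|\nabla_T^mg(y)|^2 .\tag{6}$$

**PROPOSITION 3.** *Let $J$ be closable. Suppose that, for some $0\le b<1/2$, a system of cells and weights $\omega_Q>0$,*
$$J(g)\ge c\int_\Omega\rho^{m-b}|\nabla^mg|^2,\qquad J(g)\ge c\sum_Q\omega_Q\int_Q|\nabla_T^mg|^2 .$$
*Then the spectrum is discrete, and for small $\lambda$,*
$$N(\lambda)\le C\lambda^{-d/(2m)}+C\sum_{Q:\ r^2\ge c\lambda^{1/(m+b)}}\Bigl(1+r^d(\lambda\omega_Q)^{-d/(2m)}\Bigr).\tag{7}$$

PROOF. Let $\delta=\lambda^{1/(m+b)}$. Lemma 1 gives $\|g\|^2\le C\int_{\rho\ge\delta}g^2+C\lambda J(g)$. The set $\{\rho\ge\delta\}$ is covered by a fixed compact subset of $\Omega$ together with the cells having $r^2\ge\delta/10$. Cover the compact set by grid cubes of side $\lambda^{1/(2m)}$. Subdivide each cell by cutting its edges into $\lceil r(\lambda\omega_Q)^{-1/(2m)}\rceil$ equal parts.

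For each resulting piece $S$, let $\Pi_S$ be the projection in $L^2(S)$ onto polynomials of degree less than $m$. For a piece of $Q$, the Poincaré inequality applied to $g\circ T$ gives
$$\int_S(g-\Pi_Sg)^2\le C\lambda\omega_Q\int_S|\nabla^m_Tg|^2 .$$
On a grid cube the corresponding bound is $C\lambda\int_S|\nabla^mg|^2$. Adding these, we obtain
$$\|g\|^2\le C\sum_S\int_S(\Pi_Sg)^2+C_1\lambda J(g),$$
and this extends to $\mathcal H$. So the spectral subspace for $[0,(2C_1\lambda)^{-1}]$ has dimension at most a constant times the number of pieces. Replacing $\lambda$ by $\lambda/(2C_1)$ gives (7). □

PROOF OF THEOREM 2. Proposition 1 applies to $J_0$ with $b=0$. Lemma 3 provides a system of cells for which
$$\sum_{Q\text{ of level }j}\frac{r^{d-1}}{|\det A|}\le C(j+1)^{d-1}.\tag{8}$$
In $J_{\nu_2}$ keep only $|t|\le1/2$, and change variables to $(y,\bar v,a)=(\gamma(t),\gamma'(t),a)$. By (5), the range of integration includes $Q\times T[-\eta,\eta]^d\times U$ for every cell. By (1), (6) and bounded overlap, Proposition 3 applies with $b=0$ and
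$$\omega_Q=|\det T|=r|\det A|\le1.$$

Let $q=d/(2m)<1$. For the cells occurring in (7) we have $r^d(\lambda\omega_Q)^{-q}\ge c$, so the terms 1 may be dropped. Since $|\det A|^{-q}\le|\det A|^{-1}$, (8) yields
$$N(\lambda)\le C\lambda^{-q}\Bigl(1+\sum_j2^{-j(1-q)}(j+1)^{d-1}\Bigr)\le C\lambda^{-q}.$$
This is the lower bound on $1+\chi_k$. The upper bound is (14) below. Proposition 2 completes the proof. □

PROOF OF THEOREM 1(a) AND (b). The number $4m/(2m+1)$ exceeds both 1 and $s_*$. Decreasing $s$ if necessary, we may therefore assume that $s\le4m/(2m+1)$. Then $1/(2m)\le2/s-1\le1$.

Take $A=c_1r^{2/s-1}I$ and $p=\nabla\varphi(z)$, or $p=0$ if $s=1$. The left side of (4) is at most $Cc_1^sr^{2-s}|u|^s$, so (4) holds for small $c_1$. At each level, let the points $z$ be a maximal $c_1r^{2/s}$-separated subset of $B'$. This gives a system with $O(r^{-2(d-1)/s})$ cells at level $j$, and $\|T^{-1}\|\le C/r$.

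Fix $0<b<1/2$. Let $\nu_Q$ be $r^{-1-2b}$ times the product of Lebesgue measure for $x\in Q^+$ and the uniform probability distributions for $v\in T[-\eta,\eta]^d$ and $a\in U$. Level $j$ has total mass $O(r^{1-2b})$, so $\nu_3=\sum_Q\nu_Q$ is finite. Our penalty is $J=J_{\nu_1}+J_{\nu_3}$.

We first verify the hypotheses of Proposition 1 for $\nu_3$. Fix a patch, a level and a time $t$, and omit the factor $r^{-1-2b}$ for the moment. The first $d-1$ coordinates of $\gamma(t)$ are $x'+tv'+t^2a'$. They have density at most $Cr^2$, because the sets $E^+$ have bounded overlap and $(v',a')$ has the same law for every cell. Given the cell and $(x',v,a')$, the variables $x_d$ and $t^2a_d$ are independent and uniform on intervals of lengths $17r^2/2$ and $\eta t^2$. So the last coordinate of $\gamma(t)$ has conditional density at most $C/(r^2+t^2)$.

By (5), a point $y$ is reached only if $r^2+t^2\asymp\rho(y)$. Integrating over $t$ and summing over levels, we find
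$$W\le C\sum_{r^2\le C\rho}r^{-1-2b}\,r^2\rho^{-1/2}\le C\rho^{-b}.$$
Moreover $|\gamma'(t)|\le C(r^{2/s-1}+|t|)\le C\rho(\gamma(t))^{1/(4m)}$. Hence $W^*\le C\rho^{1/2-b}\le C$, and (2) holds.

Next let $y\in Q$, $\bar v\in T[-\eta/2,\eta/2]^d$ and $a\in U$. The curve with $\gamma(t)=y$ and $\gamma'(t)=\bar v$ has coefficients
$$x=y-t\bar v+t^2a,\qquad v=\bar v-2ta.$$
Since $\|T^{-1}\|\le C/r$, we have $x\in Q^+$ and $v\in T[-\eta,\eta]^d$ whenever $|t|\le cr$. Integrating over these $t$ and using (6) gives
$$J_{\nu_Q}(g)\ge cr^{-2b}\int_Q|\nabla_T^mg|^2\ge cr^{2(m-b)}\int_Q|\nabla^mg|^2 .$$
Together with (1), this shows that Proposition 3 applies with $\omega_Q=r^{-2b}$. The terms 1 in (7) may again be dropped, and
$$N(\lambda)\le C\lambda^{-d/(2m)}\Bigl(1+\sum_{j:\ r^2\ge c\lambda^{1/(m+b)}}r^{2e}\Bigr),\qquad e=\frac{(m+b)d}{2m}-\frac{d-1}{s}.$$

If $s>s_*$, choose $b$ so close to $1/2$ that $e>0$. Then Proposition 2 applies with $q=d/(2m)$, which proves (a). If $s\le s_*$, then $e<0$, and we get $q=(d-1)/(s(m+b))<2$. As $b\uparrow1/2$, the exponent $2/(2+q)$ increases to $\beta(s)$. This proves (b). □

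REMARK 1. The constants in Theorem 2 depend on $\Omega$ only through its diameter and the number, sizes and Lipschitz constants of its patches, including those of the two convex functions. They are therefore uniform over all convex domains lying between two fixed concentric balls.

Here are the three lemmas used above.

**LEMMA 1.** *For $0\le b<1/2$, small $\delta$ and smooth $g$,*
$$\|g\|^2\le C\int_{\rho\ge\delta}g^2+C\delta^{m+b}\int_\Omega\rho^{m-b}|\nabla^mg|^2 .$$

PROOF. Let $G$ be smooth on $[0,2l]$, and let $P$ be its Taylor polynomial of degree $m-1$ at $2l$. Hardy's inequality, applied $m$ times, gives $\int_0^{2l}(G-P)^2\le C\int_0^{2l}t^{2m}(G^{(m)})^2$. Also $\int_0^lP^2\le C\int_l^{2l}P^2$. Hence
$$\int_0^lG^2\le C\int_l^{2l}G^2+Cl^{m+b}\int_0^{2l}t^{m-b}(G^{(m)})^2 .$$
Apply this to $G(t)=g(x',\varphi(x')+t)$, with $l$ a large multiple of $\delta$. Then integrate over $x'\in B'$ and sum over the patches. □

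**LEMMA 2.** *Under* (D), *for large $n$ and smooth $g$,*
$$\|g\|^2\le C\langle g,g\rangle_n+Cn^{-1/2}\int_\Omega\rho^m|\nabla^mg|^2 .$$

PROOF. Let $\delta=n^{-1/(2m)}$. By Markov's inequality for polynomials, there is an integer $K$ with the following property. On a cube $S$ of side $K\delta$, every polynomial $P$ of degree less than $m$ satisfies $|P|\ge\frac12\max_S|P|$ throughout some subcube of side $\delta$.

For $S\subset\Omega$, the Sobolev and Poincaré inequalities give such a polynomial with $\max_S(g-P)^2\le C\delta^{2m-d}\int_S|\nabla^mg|^2$. Average $P^2$ over the design points of the subcube and use (D). This gives
$$\int_Sg^2\le\frac Cn\sum_{x_i\in S}g(x_i)^2+C\delta^{2m}\int_S|\nabla^mg|^2 .$$
Sum over the grid cubes $S$ that meet $\{\rho\ge(K\sqrt d+1)\delta\}$. On these cubes $\delta^{2m}\le n^{-1/2}\rho^m$. Lemma 1, with $b=0$, controls the rest of $\Omega$. □

The last lemma uses a variant of the entropic barrier of Bubeck and Eldan (2019), summed over scales. We need two facts about a log-concave random vector $X$ with mean zero, identity covariance and density $f$ [Lovász and Vempala (2007), Section 5]. With $C$ depending only on the dimension,
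$$E|X|^3\le C,\qquad |\log f(u)-\log f(0)|\le C\quad\text{for }|u|\le1/9.\tag{9}$$

**LEMMA 3.** *Every bounded DC domain has a system of cells satisfying* (8).

PROOF. In a patch, write $\varphi=\varphi_1-\varphi_2$, with both functions convex and Lipschitz on $\mathbb R^{d-1}$. Put $\Phi(x)=\varphi_1(x)+\varphi_2(x)+|x|^2/2$. For $i\ge0$, consider the exponential family on $\mathbb R^{d-1}$ with densities proportional to $\exp(\theta\cdot x-4^i\Phi(x))$.

Integration by parts gives $\theta=4^iE\nabla\Phi(X)$. So the mean $z$ satisfies $|4^{-i}\theta-z|\le C$. The map $\theta\mapsto z$ is thus proper. Its derivative is the covariance matrix, which is positive definite, so the map is a diffeomorphism of $\mathbb R^{d-1}$. Write $\theta_i(z)$ for its inverse and $G_i(z)=\nabla\theta_i(z)$ for the inverse covariance.

The derivative of the covariance with respect to $\theta$ is the third central moment. By (9) and Hölder's inequality,
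$$|\partial_uG_i[v,v]|=\Bigl|E\bigl[(G_iu\cdot(X-z))\,(G_iv\cdot(X-z))^2\bigr]\Bigr|\le C\,G_i[u,u]^{1/2}G_i[v,v].\tag{10}$$
Let $\Delta_z(\xi)=\Phi(z+\xi)+\Phi(z-\xi)-2\Phi(z)$. Then $4^i\Delta_z(\xi)$ is a second difference of the negative log density about its mean. So (9) also gives
$$\Delta_z(\xi)\le C4^{-i}\qquad\text{if }G_i(z)[\xi,\xi]\le1/81.\tag{11}$$

At level $j$, put
$$H=I+\sum_{i=0}^j4^{-i}G_i,\qquad G=r^{-2}H .$$
The matrix $H$ is the derivative of the injective map $z\mapsto z+\sum_{i\le j}4^{-i}\theta_i(z)$. This map sends any fixed ball $B''$ into a ball of radius $C(j+1)$. Therefore
$$\int_{B''}\det H\le C(j+1)^{d-1}.\tag{12}$$

Let $\xi=H(z)^{-1/2}u/9$. If $|u|\le2^{-i}$ and $0\le i\le j$, then (11) applies. Taking the largest such $i$ gives $\Delta_z(\xi)\le C(r^2+|u|^2)$ for $|u|\le1$. For $|u|>1$, the same bound follows from $H\ge I$ and the Lipschitz property of $\varphi_1$ and $\varphi_2$.

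Take subgradients $p_1,p_2$ of $\varphi_1,\varphi_2$ at $z$. Set $p=p_1-p_2$ and $A=c_2H(z)^{-1/2}$, with $c_2\le1/9$. By convexity, the left side of (4) is at most $\Delta_z(Au)\le9c_2\Delta_z(\xi)$. So for small $c_2$ we have a frame at every $z\in B'$.

It remains to choose the centers. Since $G_i\le G$, inequality (10) also holds for $G$. Integrate it along the segment from $z$ to $z+u$, first with $v=u$ and then with arbitrary $v$. We obtain $c_3>0$, independent of $j$, such that
$$\tfrac12G(z)\le G(z+u)\le2G(z)\qquad\text{if }G(z)[u,u]\le c_3^2.\tag{13}$$
Require also that $2c_2\sqrt d\le c_3$. Choose a maximal set of points $z\in B'$ whose balls of radius $c_2/4$, each taken in its own norm $G(z)$, are disjoint. This set is finite.

The ball about any point of $B'$ meets a chosen ball, and by (13) the two norms differ by a factor of at most 2. So the chosen balls, enlarged to radius $c_2$, cover $B'$. Since $rA=c_2G(z)^{-1/2}$, the bases cover $B'$ too. If $y\in E^+$, then $G(z)$ and $G(y)$ are comparable by (13). Comparing the volumes of the disjoint balls therefore bounds the number of sets $E^+$ containing $y$. Finally, (13) gives
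$$\frac{r^{d-1}}{\det A}\le C|E|\det H(z)\le C\int_E\det H .$$
Summing and using (12) proves (8). □

## 3. Proof of the lower bound

We begin with two facts that hold for every local penalty on every domain. The first is
$$\chi_K\le CK^{2m/d}.\tag{14}$$
Take $2K$ disjoint translates of a smooth bump of height 1 and width $cK^{-1/d}$. Their penalties add up to at most $CK^{2m/d}$, because the measures $M_{\alpha\alpha'}$ are finite. Each has squared norm $c/K$. Apply the min-max principle to the $K$ bumps with the smallest penalties.

The second fact concerns an arbitrary monotone filter. Suppose that it attains $\beta\in(0,1)$, and put $\kappa=\beta/(2(1-\beta))$. Then
$$\sum_{k>K}\langle f,\psi_k\rangle^2\le CK^{-2\kappa}\|f\|_{2m}^2,\qquad 1+\chi_K\ge cK^\kappa .\tag{15}$$
Indeed, let $K_n$ be the number of weights $w_k\ge1/2$. The variance is at least $\sigma^2K_n/(4n)$, so $K_n\le Cn^{1-\beta}$. The squared bias at $f$ is at least $\frac14\sum_{k>K_n}\langle f,\psi_k\rangle^2$. Choosing the largest $n$ with $Cn^{1-\beta}\le K$ gives the first inequality.

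For the second, take a nonzero $\zeta\in C_c^\infty(B)$, where $B$ is the ball on which $J$ is elliptic. Put $f=\xi^{-m}\partial_1^m(\zeta\cos\xi x_1)$. For large $\xi$ we have $\|f\|\ge c$ and $\|f\|_{2m}\le C\xi^{2m}$. If $g$ is the projection of $f$ on $\psi_1,\dots,\psi_K$, integration by parts gives
$$\|g\|^2=\langle f,g\rangle\le C\xi^{-m}J(g)^{1/2}\le C\xi^{-m}\chi_K^{1/2}\|g\|.$$
When $\xi^{2m}$ is a large multiple of $1+\chi_K$, it follows that $\|f-g\|\ge c/2$. The first inequality of (15) now implies the second.

We next construct the domain. Let $R$ be a large integer. Put $\delta_j=R^{-js}$ if $s>1$, and $\delta_j=j^{-2}R^{-j}$ if $s=1$. Define
$$\varphi(x')=\sum_{j\ge1}\delta_j\,\varphi_0(R^jx'),\qquad\varphi_0(u)=\sum_{l=1}^{d-1}\sin^2\pi u_l .$$
This function is continuously differentiable. For $1<s<2$, its gradient is a Weierstrass series and is Hölder of order $s-1$. Take a smooth bounded domain whose part above $[-2,2]^{d-1}$ is $\{0<x_d<1\}$. Let $\Omega$ be its image under $x\mapsto(x',x_d+\varphi(x'))$. Then $\Omega$ is a $C^s$ domain. Put $N_j=R^{j(d-1)}$.

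**PROPOSITION 4.** *Let $J$ be a local penalty of order $m$ on this domain, and let $1/2<\tau\le1$. Suppose that all polynomials of degree at most $m$ lie in the domain of $L^\tau$. Then for every $\epsilon>0$,*
$$\chi_{\lceil N_j/2\rceil}=O\bigl(\delta_j^{-(m+1/2)/\tau-\epsilon}\bigr).$$
*If $\tau=1$, then $\chi_{\lceil N_j/2\rceil}=o\bigl(\delta_j^{-m-1/2}\bigr)$.*

PROOF. Fix a large $j$ and write $\delta=\delta_j$. For each of the $N_j$ points $z\in R^{-j}\mathbb Z^{d-1}\cap[0,1)^{d-1}$, let $S_z$ be the open cube of side $R^{-j}$ centered at $z$. Let $\ell_z$ be the first order Taylor polynomial at $z$ of the sum of the first $j-1$ terms of $\varphi$. On $S_z$,
$$|\varphi-\ell_z-\delta\varphi_0(R^jx')|\le CR^{-2j}\sum_{i<j}\delta_iR^{2i}+C\sum_{i>j}\delta_i\le\delta/10 .$$
The last inequality holds for all $j$ once $R$ is large, because $s<2$. Define an affine function and a *pocket* by
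$$t_z(x)=\frac45-\frac{x_d-\ell_z(x')}{\delta},\qquad P_z=\{x\in\bar\Omega:\ x'\in S_z,\ t_z(x)\ge0\}.$$

At points of $\bar\Omega$ above $S_z$, we have $t_z\le9/10-\varphi_0(R^jx')$. Since $\varphi_0(R^jx')\ge1$ on $\partial S_z$, the pocket projects onto a compact subset of $S_z$. Its volume is at most $C\delta/N_j$. Where $\varphi_0(R^jx')\le1/10$, the lowest point of $\bar\Omega$ has $t_z\ge3/5$. So the part of $P_z$ on which $t_z\ge1/2$ has volume at least $c\delta/N_j$.

If $G$ is smooth on $\mathbb R$ and vanishes on $(-\infty,0]$, put $G_z=G(t_z)1_{P_z}$. This belongs to $C^\infty(\bar\Omega)$, since it agrees there with $G(t_z)$ times a smooth cutoff in $x'$. Functions belonging to different pockets are orthogonal both in $L^2$ and for $J$.

Let $\Gamma(f)$ be the nonnegative measure $\sum D^\alpha fD^{\alpha'}f\,dM_{\alpha\alpha'}$. For $0\le a\le1/4$, put
$$\mathcal E(a)=\sum_z\sum_{i=0}^m\Gamma(t_z^i)\bigl(P_z\cap\{t_z\ge a\}\bigr).$$
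The pockets are disjoint, so $\mathcal E(0)\le C\delta^{-2m}$. At any point, the derivatives of $G(t_z)$ up to order $m$ are unchanged if $G$ is replaced by its Taylor polynomial of degree $m$ there. Hence, if $G$ vanishes on $(-\infty,a]$, nonnegativity of $(M_{\alpha\alpha'})$ gives
$$\sum_zJ(G_z)\le C_G\,\mathcal E(a).\tag{16}$$

The main step expresses $J(G_z)$ through the action of $J$ on polynomials. Let $F=G^{(m+1)}/m!$, so that $G(t)=\int_{y<t}F(y)(t-y)^m\,dy$. For $0\le l\le m$, put
$$V_l(t)=\binom ml\iint_{y<y'<t}F(y)F(y')(-y)^{m-l}(t-y')^m\,dy\,dy'.$$
These functions are smooth, vanish on $(-\infty,a]$, and do not depend on $j$ or $z$. For $i,i'\le m$, write $G^{(i)}(t)G^{(i')}(t)$ as a double integral over $y,y'<t$ and split it along the diagonal. In each half, expand the factor that contains the smaller variable in powers of $t$. The result is
$$G^{(i)}G^{(i')}=\sum_{l=0}^m\Bigl[(t^l)^{(i)}V_l^{(i')}+(t^l)^{(i')}V_l^{(i)}\Bigr].$$
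Since $t_z$ is affine and $J$ is local and symmetric, it follows that
$$J(G_z)=2\sum_{l=0}^mJ\bigl(t_z^l,(V_l)_z\bigr).\tag{17}$$
Here $t_z^l$ is a polynomial on all of $\Omega$, with no cutoff.

The coefficients of $t_z^l$ in the monomials $x^\alpha$ are $O(\delta^{-m})$. Summing (17) over $z$ therefore gives
$$\sum_zJ(G_z)=\delta^{-m}\sum_{|\alpha|\le m}J(x^\alpha,u_\alpha),$$
where each $u_\alpha$ is a combination of the $(V_l)_z$ with bounded coefficients. The pockets have total volume $O(\delta)$, so $\|u_\alpha\|^2\le C_G\delta$. By (16), $J(u_\alpha)\le C_G\mathcal E(a)$. Hölder's inequality in the eigenfunction expansion gives
$$|J(x^\alpha,u)|\le\|L^\tau x^\alpha\|\,\|L^{1-\tau}u\|\le C\|u\|^{2\tau-1}J(u)^{1-\tau}.$$
Thus $\sum_zJ(G_z)\le C_G\,\delta^{-m+\tau-1/2}\mathcal E(a)^{1-\tau}$.

Let $a<a'\le1/4$. Apply this bound to $m+1$ functions $G$ that vanish on $(-\infty,a]$ and equal $1,t,\dots,t^m$, respectively, near $[a',\infty)$. We obtain
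$$\frac{\mathcal E(a')}{\delta}\le C_{a,a'}\,\delta^{-m-1/2}\Bigl(\frac{\mathcal E(a)}\delta\Bigr)^{1-\tau}.\tag{18}$$
Start from $\mathcal E(0)/\delta\le C\delta^{-2m-1}$ and use (18) a fixed number of times, with equally spaced values of $a$. The limiting exponent is $(m+1/2)\sum_{i\ge0}(1-\tau)^i$. With enough steps, we therefore get
$$\mathcal E(1/4)/\delta\le C_\epsilon\,\delta^{-(m+1/2)/\tau-\epsilon}.$$

When $\tau=1$, we may use instead
$$|J(x^\alpha,u_\alpha)|\le\|Lx^\alpha\|_{L^2(\bigcup P_z)}\,\|u_\alpha\|.$$
The first factor tends to zero with the total volume of the pockets. In this case $\mathcal E(1/4)/\delta=o(\delta^{-m-1/2})$.

Finally, take $G=0$ on $(-\infty,1/4]$ and $G=1$ on $[1/2,\infty)$. Then $\|G_z\|^2\ge c\delta/N_j$. By (16), at least half of the pockets have $J(G_z)\le C\mathcal E(1/4)/N_j$. The min-max principle gives $\chi_{\lceil N_j/2\rceil}\le C\mathcal E(1/4)/\delta$. □

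PROOF OF THEOREM 1(c). Put $\kappa_0=(m+1/2)s/(d-1)$. Then $\beta(s)=2\kappa_0/(2\kappa_0+1)$ and $\kappa_0>m/d$.

Suppose that a monotone filter attains an exponent greater than $\beta(s)$. Then (15) holds with some $\kappa>\kappa_0$. By (14) and (15),
$$\theta=\limsup_{K\to\infty}\frac{\log\chi_K}{\log K}\in[\kappa,\,2m/d].$$
Choose $\tau$ with $\kappa_0/\theta<\tau<\kappa/\theta$. Then $1/2<\tau<1$. For a polynomial $f$, (15) gives
$$\sum_{K<k\le2K}\chi_k^{2\tau}\langle f,\psi_k\rangle^2\le K^{2\tau\theta-2\kappa+o(1)},$$
which is summable over dyadic $K$. So Proposition 4 applies. We have $\delta_j^{-m-1/2}=N_j^{\kappa_0+o(1)}$, and $N_{j+1}/N_j$ is constant. Monotonicity of the eigenvalues now gives $\theta\le\kappa_0/\tau<\theta$, a contradiction.

Splines are monotone filters, so it only remains to exclude the exponent $\beta_*$ when $s=s_*$. The equality $s_*=1$ would mean $2m(d-2)=d$, which is impossible. Hence $s>1$ and $\delta_j^{-m-1/2}=N_j^{2m/d}$.

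Suppose that the spline with parameters $\lambda_n$ attains $\beta_*$. The variance bound gives $N(\lambda_n)\le Cn^{d/(4m+d)}$. By (14), $\lambda_n\ge\lambda_n':=cn^{-\beta_*/2}$. The squared bias increases with $\lambda$, so for every polynomial $f$,
$$\sum_k\frac{\chi_k^2\langle f,\psi_k\rangle^2}{(1+\lambda_n'\chi_k)^2}\le C\|f\|_{2m}^2 .$$
Letting $n\to\infty$ shows that $f$ lies in the domain of $L$. Proposition 4 then gives $\chi_{\lceil N_j/2\rceil}=o(N_j^{2m/d})$. This contradicts (15), which holds with $\kappa=2m/d$. □

REMARK 2. Theorem 1(c) limits a class of methods; the estimation problem itself is no harder on these domains. A penalty of order $2m$, for example, attains $\beta_*$ on every Lipschitz domain. The theorem does not cover nonlocal penalties, penalties that change shape with $n$, or data-dependent filters. We have proved it only in the white noise model.

## 4. Computations and examples

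The following table gives some values of the threshold. The last column is the supremum of the exponents attainable on the worst Lipschitz domain, in the white noise model.

| $d$ | $m$ | $s_*$ | $\beta_*$ | Worst Lipschitz domain |
|---|---|---|---|---|
| 2 | 2 | 4/5 | 4/5 | 4/5 |
| 3 | 2 | 16/15 | 8/11 | 5/7 |
| 4 | 3 | 9/7 | 3/4 | 7/10 |
| 5 | 3 | 48/35 | 12/17 | 7/11 |
| 10 | 6 | 108/65 | 12/17 | 13/22 |

On the interval $(0,1)$, the chord penalty (1) is four times Oehlert's penalty. On the unit ball, $l_+l_-=1-|x|^2$ in every direction. For the disk with $m=2$ this gives
$$J_{\nu_1}(g)=\frac\pi2\int_\Omega(1-|x|^2)^2\bigl((\Delta g)^2+2|\nabla^2g|^2\bigr)\,dx .$$
So on the ball the chords relax all directions equally. The parabolas restore enough tangential smoothing to control the variance, because they can pass close to the boundary at a speed bounded away from zero. For $m=2$, the quantity penalized along a parabola is $\nabla^2g[\gamma',\gamma']+2a\cdot\nabla g$. Unlike the usual second order penalty, $J_0$ therefore penalizes linear functions.

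The cells of Lemma 3 enter only the proof, and $J_0$ can be evaluated without them. In any smooth basis, the entries of its matrix are integrals over $\nu_1$ and $\nu_2$, and both measures can be sampled by rejection. For a convex polytope, a parabola is inscribed exactly when one quadratic per facet is positive on $(-1,1)$. Our theorems concern the exact penalty; we have not analyzed the error of such a numerical approximation.
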